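# The Sample Complexity of Hinge Selection in Computational Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based dynamic mechanism design (DMD) enforces participation constraints and payoff targets through hinge penalties on expected payoffs. The $O(\varepsilon^{-4})$ stationarity rate that follows from the analysis of Zhao et al. assumes that the learner knows which hinges are active. We determine the cost of learning this from rollouts. Consider a fixed number $k$ of hinges, smooth payoffs, black-box estimators of bounded variance, and deviation oracles whose error is a small multiple of $\varepsilon^2$. The dimension-free sample complexity of Moreau stationarity is then $\varepsilon^{-\max\{4,\,5-4/(k+2)\}}$, up to logarithmic factors. If the gradient estimators are also unbiased and mean-square Lipschitz, with reusable seeds, the exponent becomes $\max\{4,\,5-8/(k+2)\}$. The lower bounds hold for all randomized algorithms, in two-period environments of dimension $\mathrm{poly}(1/\varepsilon)$. The upper bounds come from a recursive search over estimation errors. For every fixed $k$, they improve on the $O(\varepsilon^{-5})$ rate known for stochastic convex-composite optimization.

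## 1 Introduction

Dynamic mechanism design (DMD) concerns a principal who commits to rules for agents whose private information changes over time. Optimal rules rarely have a closed form, and they can be hard to compute [16]. Zhao, Greenwald, Jiang, Goktas, and Chen [18] propose learning them from simulated rollouts. They parameterize the mechanism, measure incentive violations with *deviation oracles*, and run stochastic subgradient descent on one of two objectives. With $n$ agents, their *penalty objective* has $n$ hinge terms, one per participation constraint. Their *acceptance objective* has one more, for the principal's payoff target.

Each hinge is applied to an expectation, so its subgradient depends on the sign of a quantity that the learner can only estimate. Theorem 4.1 of [18] uses the true signs, and with exact deviation oracles it yields an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ iterations. Footnote 4 of that paper observes that estimated signs introduce a *hinge-selection bias*, and leaves this bias unquantified. It is natural to ask whether a better estimator, or a different algorithm, recovers the same rate from rollouts alone.

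This paper shows that the answer depends on the number of hinges. We assume smooth payoffs, accurate deviation oracles, and black-box sample access, and we place no limit on the dimension. For each fixed $k$, the sample complexity is $\widetilde\Theta(\varepsilon^{-e})$, with $e$ as follows. Here *pathwise* estimators are unbiased, mean-square Lipschitz, and can be evaluated at several points with the same seed.

| Estimators | Exponent $e$ | $k\le2$ | $3$ | $4$ | $6$ | $7$ | $14$ |
|---|---|---|---|---|---|---|---|
| Bounded variance | $\max\{4,\,5-\frac4{k+2}\}$ | 4 | 21/5 | 13/3 | 9/2 | 41/9 | 19/4 |
| Pathwise | $\max\{4,\,5-\frac8{k+2}\}$ | 4 | 4 | 4 | 4 | 37/9 | 9/2 |

Both bounds reflect a choice between measuring and guessing. A reliable descent step needs the hinge arguments to accuracy $\varepsilon^2$. A learner who measures them only to accuracy $W\varepsilon^2$ saves a factor $W^2$ in samples, but is left with about $W^k$ candidates for the error. Our hard instances force this choice $\Theta(1/\varepsilon)$ times. Our algorithm searches the candidates recursively, so that wrong guesses are cheap and a correct guess can be recovered after the estimates drift.

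In summary, we give matching upper and lower exponents for every fixed number of hinges in both sampling models. With bounded variance alone, the rate of [18] can be recovered up to logarithms for two hinges, and no algorithm recovers it for three.

## 2 Outer Objectives and Sample Access

We first recall the two objectives. We then write them in a common form and specify what the learner observes.

### 2.1 Dynamic Mechanism Design Model

**Payoffs and deviations.** Fix $n$ agents and a family of direct dynamic mechanisms indexed by $\theta\in\Theta$. Under truthful reporting, the principal's expected payoff is $U_0(\theta)$ and agent $i$'s is $U_i(\theta)$. If agent $i$ alone switches to a reporting policy $\pi_i$, she receives $R_i(\pi_i;\theta)$. Her largest gain is $\varphi_i(\theta)=\max_{\pi_i}R_i(\pi_i;\theta)-U_i(\theta)$. A deviation oracle returns an approximate maximizer.

**Outer objectives.** For weights $\beta_1,\beta_2>0$ and a target $\delta$, the penalty and acceptance objectives of [18] are

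$$G=-U_0+\beta_1\sum_i\varphi_i+\beta_2\sum_i[-U_i]_+,\qquad H=[\delta-U_0]_++\beta_1\sum_i\varphi_i+\beta_2\sum_i[-U_i]_+ .$$

### 2.2 Hinge-Composite Formulation

Both objectives have the form

$$F(\theta)=f(\theta)+h(c(\theta)),\qquad h(z)=\frac1k\sum_{i=1}^k[z_i]_+ ,\tag{1}$$

with $c_i=-k\beta_2U_i$ for $i\le n$. For $G$, take $k=n$ and $f=-U_0+\beta_1\sum_i\varphi_i$. For $H$, take $k=n+1$, $f=\beta_1\sum_i\varphi_i$, and $c_k=k(\delta-U_0)$.

**Assumption 1** (Bounded-variance access). The learner knows a compact convex set $\Theta\subset\mathbb R^d$ and a point $\theta_0\in\Theta$ with $F(\theta_0)-\min_\Theta F\le1$. The function $f+\frac12\|\cdot\|^2$ is continuous and convex, and each $c_i$ has a 1-Lipschitz gradient. A *sample* at $\theta$ uses a fresh seed $\omega$ and returns:

1. unbiased estimates of each $c_i(\theta)$, with variance at most 1;
2. unbiased estimates $\hat g_i$ of each $\nabla c_i(\theta)$, with $\mathbb E\|\hat g_i\|^2\le1$;
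3. a vector $\hat g_0$ with $\mathbb E\|\hat g_0\|^2\le1$ such that, for all $x\in\Theta$,
$$f(x)\ge f(\theta)+\langle\mathbb E\hat g_0,x-\theta\rangle-\tfrac12\|x-\theta\|^2-\nu .\tag{2}$$

Suppose, as in [18], that returns are bounded, payoffs are smooth in $\theta$ uniformly over policies, and payoff-gradient estimators are unbiased with bounded second moments. Then $G$ and $H$ satisfy Assumption 1 after division by a constant. One sample costs $O(n)$ rollouts and oracle calls, and $\nu$ is proportional to the oracles' total expected suboptimality. To obtain (2), bound $\max_\pi R_i(\pi;x)$ below by the payoff of the returned policy, expand that payoff around $\theta$, and take expectations (cf. [9]).

**Assumption 2** (Pathwise access). In addition, $f$ is differentiable and $\mathbb E\hat g_0=\nabla f(\theta)$. Seeds may be reused, with each evaluation counted as a sample. For $0\le i\le k$, we have $\mathbb E\|\hat g_i(x;\omega)-\hat g_i(\theta;\omega)\|^2\le\|x-\theta\|^2$.

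**Stationarity.** The function $F$ is 2-weakly convex. Let $\mathrm{prox}(\theta)$ minimize $F+4\|\cdot-\theta\|^2$ over $\Theta$. We call $\theta$ *$\varepsilon$-stationary* if $8\|\theta-\mathrm{prox}(\theta)\|\le\varepsilon$. The left side is the gradient norm of the Moreau envelope with parameter $1/8$, the type of measure used in [5, 18].

The *sample complexity* is the least number of samples with which some randomized algorithm finds such a point with probability at least $2/3$, on every instance in every dimension. Computation is free.

## 3 Lower Bounds for Estimated Hinge Selectors

**Theorem 3.1.** *[Lower bounds for all algorithms] Fix $k\ge1$. As $\varepsilon\to0$, the sample complexity is*

$$\Omega\big(\varepsilon^{-\max\{4,\,5-4/(k+2)\}}\big)\quad\text{under Assumption 1 with }\nu=0,$$
$$\Omega\big(\varepsilon^{-\max\{4,\,5-8/(k+2)\}}\big)\quad\text{under Assumptions 1 and 2.}$$

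*The hard instances have dimension $\mathrm{poly}(1/\varepsilon)$. Up to an additive constant, each is the penalty objective of a two-period environment with $k$ agents. If $k\ge2$, each is also the acceptance objective of a two-period environment with $k-1$ agents. The bounds apply to black-box rollouts of these environments, even if the learner sees entire trajectories and has exact deviation oracles.*

The proof is in Appendix D.1. The objective can be made stationary only by opening $\Theta(1/\varepsilon)$ *gates*, each with a hidden key in $\{1,\dots,M\}^k$. Near a gate, the kinks of the $k$ hinges meet at its key, so true hinge signs lead directly to it. Locating the key from noisy payoffs takes about $\varepsilon^{-4}M^{-2}$ samples. Trying every key takes about $M^k\varepsilon^{-2}$ samples, or $M^k$ with pathwise access. We choose $M$ to balance these costs.

The environments satisfy Assumptions 1 and 2 of [18], so $O(\varepsilon^{-4})$ samples would suffice if the true signs were supplied. The excess is therefore due entirely to hinge selection. In particular, for $k\ge3$ and bounded-variance access, any estimated selector that preserves the $O(\varepsilon^{-4})$ iteration count must use $\Omega(\varepsilon^{-(k-2)/(k+2)})$ samples per iteration on average.

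## 4 Offset Search and Convergence

We match Theorem 3.1 with one recursive procedure, implemented differently in the two sampling models. In Theorems 4.1 and 4.2, $h$ may be any known convex function that is 1-Lipschitz in the $\ell_\infty$ norm. We may therefore increase $k$ by adding coordinates that $h$ ignores.

### 4.1 Principal-Side Optimization over Offsets

**Offsets.** If the learner believes that $c(\theta)=b$, her *offset* is the unknown error $z=b-c(\theta)$. A proximal step based on $b$ is a step on

$$F_z=f+h(c+z).$$

The step either decreases $F_z$ by $\Omega(\varepsilon^2)$ or stalls. A long sequence of decreases must also decrease $F$, because $|F_z-F|\le\|z\|_\infty$. A stall certifies stationarity when $z$ is of order $\varepsilon^2$.

**Recursive search.** Algorithm 1 (Appendix C) covers the cube of possible offsets with $2^k$ overlapping cubes of about half the width, and searches each in turn. It keeps a sequence of steps only if the sequence is long enough to outweigh the change of offset. It updates $b$ only as accurately as the current cube requires. Algorithm 2 repeats the search until it fails to make enough progress. One of the stalled points is then stationary, and a few precise measurements identify it.

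Let $L=\lceil\log_4(1/\varepsilon)\rceil$. We call $W\ge1$ *admissible* if it is a power of two and $W^2\le4^L/(2L)$.

**Theorem 4.1.** *[Convergence with bounded variance] Fix $k\ge2$, and suppose Assumption 1 holds with $\nu\le\varepsilon^2/4096$. For small $\varepsilon$ and admissible $W$, with probability at least $1-\varepsilon$, Algorithm 2 returns an $\varepsilon$-stationary point using*

$$\widetilde O\Big(\underbrace{\varepsilon^{-5}W^{-2}}_{\text{estimation}}+\underbrace{\varepsilon^{-3}W^{k}}_{\text{search}}+\underbrace{\varepsilon^{-4}}_{\text{verification}}\Big)$$

*samples. If $W$ is the largest power of two not exceeding $\varepsilon^{-2/(k+2)}/L$, this is $\widetilde O(\varepsilon^{-5+4/(k+2)})$.*

The choice $W=1$ tracks $c$ accurately at every step and costs $\widetilde O(\varepsilon^{-5})$. Larger $W$ moves effort from estimation to search. The theorem does not need the oracle-stability condition of [18].

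### 4.2 Pathwise Estimators

With pathwise access, nearby calls can share gradient estimates, which makes wrong guesses cheaper.

**Theorem 4.2.** *[Convergence with pathwise access] Fix $k\ge6$, and suppose Assumptions 1 and 2 hold. For small $\varepsilon$ and admissible $W$, with probability at least $1-\varepsilon$, Algorithm 2 with the estimators of Appendix D.3 returns an $\varepsilon$-stationary point using*

$$\widetilde O\big(\varepsilon^{-5}W^{-2}+\varepsilon^{-1}W^k+\varepsilon^{-4}\big)$$

*samples. If $W$ is the largest power of two not exceeding $\varepsilon^{-4/(k+2)}/L$, this is $\widetilde O(\varepsilon^{-5+8/(k+2)})$.*

Padding smaller values of $k$ to 2 or 6 and applying Theorem 3.1 gives the table in Section 1. For the two objectives of [18], it yields the following.

**Corollary 1.** *[Penalty versus acceptance] Fix $n\ge1$. Under Assumption 1 with $\nu\le\varepsilon^2/4096$, the sample complexity over $n$-agent problems is*

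$$\widetilde\Theta\big(\varepsilon^{-\max\{4,\,5-4/(n+2)\}}\big)\ \text{ for }G,\qquad\widetilde\Theta\big(\varepsilon^{-5+4/(n+3)}\big)\ \text{ for }H .$$

*If Assumption 2 also holds, the exponents are $\max\{4,5-8/(n+2)\}$ and $\max\{4,5-8/(n+3)\}$.*

With two agents and bounded-variance access, the exponent is $4$ for the penalty objective and $4.2$ for the acceptance objective.

## 5 Conclusion

We determined the sample-complexity exponent of the outer problem in [18] for every fixed number of estimated hinges, under two forms of black-box access. Like the guarantee they refine, these results concern stationarity and do not imply feasibility or global optimality. Our constants grow exponentially with $k$, and our hard environments are built for the purpose. It remains open whether auction structure permits better rates.

## A Additional Related Work

**Nonsmooth functions of expectations.** The closest upper bounds are for stochastic prox-linear methods. Tran-Dinh et al. [14] use $O(\varepsilon^{-6})$ samples with minibatches. They and Zhang and Xiao [17] reduce this to $O(\varepsilon^{-5})$ value samples and $O(\varepsilon^{-3})$ Jacobian samples with reusable seeds and Lipschitz conditions on the samples. These works measure stationarity by prox-linear gradient mappings, and the exact such mapping is comparable to the Moreau gradient [6].

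For weakly convex inner functions, Hu et al. [8] obtain $O(\varepsilon^{-6})$. Chen et al. [3] obtain $\widetilde O(\varepsilon^{-5})$ for relaxed notions of stationarity, and for near-stationarity when the Jacobian is well conditioned. None of these bounds has our exponential dependence on $k$.

**Lower bounds.** For smooth minimization, Arjevani et al. [1] prove $\Omega(\varepsilon^{-4})$ with bounded variance and $\Omega(\varepsilon^{-3})$ with mean-square smoothness. Wu et al. [15] prove $\Omega(\varepsilon^{-6})$ for zero-respecting algorithms on general nonconvex-concave minimax problems, and Song and Xu [13] study variance-reduced methods for that class. Problem (1) has only $k$ explicit dual variables, which enter linearly, so these minimax bounds do not apply to it.

**Borrowed techniques.** We use chains of hidden coordinates as in [2] and Bernoulli masking of gradients as in [1]. Our estimators use median-of-means [11], gradient truncation [10], gradients at a random point of a segment [4], and recursive gradient differences [12].

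**Positioning.** To our knowledge, no earlier work identifies the dependence of the exponent on $k$. The new ingredients are the gates whose keys are stored in hinge locations, and the recursive search over offsets.

## B Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_\infty$ norm on $\mathbb R^k$. Matrix errors are measured by the largest Euclidean norm of a row. Asymptotic notation hides constants that depend on $k$, and a tilde also hides powers of $\log(1/\varepsilon)$.

**Concentration.** We use two standard facts.

- The mean of a random vector $Y$ with $\mathbb E\|Y-\mathbb EY\|^2\le v$ can be estimated within $a$, with failure probability $p$, from $O((1+v/a^2)\log(1/p))$ copies [11]. Form block averages that are each within $a/3$ of the mean with probability at least $3/4$, and return one that is within $2a/3$ of a majority of them.
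- Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. Then their sum is $O((\sqrt V+b)\log(1/p))$ with probability at least $1-p$, for $p\le1/2$ [7].

## C Omitted Algorithms

Set $\eta=\varepsilon/8$, $\tau=\eta^2/64$, $\ell_0=L-\log_2W$, and $X=4^{\ell_0}=4^L/W^2\ge2L$. For $0\le\ell\le L$, define

$$w_\ell=2^{\max\{\ell-\ell_0,0\}},\qquad r_\ell=\tau w_\ell(1+1/L)^{-\ell},\qquad a_\ell=\frac{r_\ell}{6L}.$$

Thus $w_L=W$ and $\tau w_\ell/3\le r_\ell\le\tau w_\ell$. The shift sets and keeping thresholds are

$$(\Gamma_\ell,A_\ell)=\begin{cases}(\{0\},\ 1)&\ell\le\ell_0,\\(\{\pm r_\ell/2\}^k,\ Lw_\ell)&\ell>\ell_0.\end{cases}$$

A call returns a point and an integer *length* $m$. A level-$\ell$ call is *full* if $m\ge4^\ell$. The routine Step is defined before Lemma 5.

**Algorithm 1: Search$(\ell,\theta,b)$**

1. If $\ell=0$, return Step$(\theta,b)$.
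2. Set $x\leftarrow\theta$, $m\leftarrow0$, $b'\leftarrow b$.
3. For each $v\in\Gamma_\ell$, repeat the following until the child call is not full:
   - Call $(x',m')\leftarrow$ Search$(\ell-1,x,b'+v)$.
   - If $m'\ge A_\ell$, *keep* the child. Set $x\leftarrow x'$ and $m\leftarrow m+m'$, and set $b'$ to $b$ plus an estimate of $c(x)-c(\theta)$ within $a_\ell$. Otherwise *discard* the child.
   - If $m\ge4^\ell$, return $(x,m)$.
4. Return $(x,m)$.

**Algorithm 2: Offset Search Framework**

1. Set $\theta\leftarrow\theta_0$.
2. Let $b$ estimate $c(\theta)$ within $r_L$, and run the *root call* Search$(L,\theta,b)$. If it is full, move $\theta$ to the returned point and repeat this step.
3. Let $\mathcal C$ be the last root call. For $\ell=L,\dots,1$, estimate the offset of each non-full child of $\mathcal C$ within $a_\ell$, and replace $\mathcal C$ by the child whose estimate has the smallest $\ell_\infty$ norm.
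4. Return the starting point of $\mathcal C$.

## D Omitted Results and Proofs

### D.1 Proof of Theorem 3.1

We use the following consequence of the definition of prox. If $\theta$ is $\varepsilon$-stationary, then $\mathrm{prox}(\theta)$ is within $\varepsilon/8$ of $\theta$, and every feasible unit direction at $\mathrm{prox}(\theta)$ has directional derivative at least $-\varepsilon$.

**Construction.** Let $k\ge3$ and let $\lambda>0$ be small. Take $p=\lambda^2$ for bounded-variance access and $p=1$ for pathwise access. Set

$$N=\lfloor1/\lambda\rfloor,\quad M=\big\lceil(p\lambda^{-4})^{1/(k+2)}\big\rceil,\quad Q=\Big\lfloor\frac1{200k\lambda^4M^2}\Big\rfloor,\quad S=\frac{NQ}2,\quad D=\Big\lceil\frac{80N(S+1)}\lambda\Big\rceil .$$

Since $k\ge3$, we have $\lambda M\le1/100$ for small $\lambda$. Since $M^{k+2}\ge p\lambda^{-4}$, we also have $Qp/M^k\le1/20$.

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals 0 on $(-\infty,1/4]$, equals 1 on $[1/2,\infty)$, and has $\sigma'\le8$. Define

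$$B(r)=1-\sigma(|r|),\qquad\chi(t)=\int_0^t\big(1-\sigma(r/\lambda)\big)\,dr .$$

For $t\ge0$ we have $0\le\chi(t)\le\lambda/2$, and $\chi(t)=t$ for $t\le\lambda/4$.

The parameter is
$$\theta=(s,y,x^1,\dots,x^N)\in[1,N+1]\times[0,\lambda M]^k\times\Delta_D^N,$$
where $\Delta_D$ is the probability simplex in $\mathbb R^D$. An instance consists of keys $\kappa_j\in[M]^k$ and indices $\rho_j\in[D]$, for $j\in[N]$. Write $t_j=x^j_{\rho_j}$, with $t_0=1$ and $t_{N+1}=0$. Put

$$\mu=1+\sum_{j=1}^N\sigma(t_j),\qquad E_j=\frac1{16k}\,\sigma(t_{j-1})\,B(s-j)\prod_{i=1}^kB(y_i/\lambda-\kappa_{ji}).$$

A seed $\omega$ consists of independent signs $\zeta_{ji}\in\{\pm1\}$ with mean $\lambda^2\kappa_{ji}$ and independent Bernoulli$(p)$ variables $\xi_j$. The sampled functions are

$$c_i(\theta;\omega)=\lambda y_i-\sum_{j=1}^NB(s-j)\zeta_{ji},$$

$$\frac{f(\theta;\omega)}\lambda=\sqrt{1+(s-\mu)^2}-\frac1{2k}\sum_{i=1}^ky_i-10\sum_{j=1}^N\big(t_j-\chi(t_j)\big)-\sum_{j=1}^N\chi(t_j)\Big(\sigma(t_{j+1})+\frac{\xi_j}pE_j\Big).$$

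Let $f$ and $c$ be their means. A query returns the values and gradients of the sampled functions. We call the square root the *clock term*, and the term containing $E_j$ *gate $j$*.

**Lemma 1** (Regularity). *There is a constant $C_0$, depending only on $k$, such that after division by $C_0$ the sampled values are bounded by 1 and Assumption 1 holds with $\nu=0$. If $p=1$, Assumption 2 also holds.*

*Proof.* At most one $B(s-j)$ is nonzero at any point. Hence $c_i(\cdot\,;\omega)$ and its first two derivatives are $O(1)$, and only one gate contributes at a time.

The function $\lambda\chi(t_j)E_j$ has value $O(\lambda^2)$, gradient $O(\lambda)$, and Hessian $O(1)$. After multiplication by $\xi_j/p$, its value is $O(1)$ and its gradient has second moment $O(\lambda^2/p)=O(1)$.

The other terms of $f$ are deterministic, with value $O(\lambda N)$ and gradient $O(\lambda\sqrt N)$. The clock term has Hessian norm $O(\lambda(1+\|\nabla\mu\|^2))=O(\lambda N)$. The remaining terms have a tridiagonal Hessian in $t$ with $O(1)$ entries. Since $\lambda N\le1$, the mean $f$ has an $O(1)$-Lipschitz gradient. When $p=1$, every sampled $f$ equals this mean. □

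**Lemma 2** (No early stationary points). *Before division by $C_0$, every point with $t_N<1/2$ has a feasible unit direction in which $F$ has derivative at most $-\lambda/(46k)$.*

*Proof.* Let $P_j=\sigma(t_{j+1})+E_j$. The terms in which $\sigma(t_j)$ multiplies a factor $\chi\ge0$ contribute nonpositively to $\partial F/\partial t_j$. The clock term contributes at most $\lambda\sigma'(t_j)$. This is at most $8\lambda\sigma(t_j/\lambda)$, because $\sigma'(t_j)\ne0$ implies $\sigma(t_j/\lambda)=1$. Therefore

$$\frac{\partial F}{\partial t_j}\le-\lambda\Big(2\sigma(t_j/\lambda)+\big(1-\sigma(t_j/\lambda)\big)P_j\Big).$$

Call $j$ *movable* if $t_j<1/2$ and either $t_j\ge\lambda/2$ or $P_j\ge1/(16k)$. For movable $j$, the derivative above is at most $-\lambda/(16k)$. The direction from $x^j$ to vertex $\rho_j$ has norm at most $\sqrt2$ and raises $t_j$ at rate at least $1/2$. Since $32\sqrt2<46$, this direction suffices.

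Suppose no index is movable. Then each $t_j$ is either below $\lambda/2$ or at least $1/2$. Also, $t_{j+1}\ge1/2$ implies $t_j\ge1/2$. So the indices with $t\ge1/2$ form a prefix $\{1,\dots,j-1\}$ for some $j\le N$, and $\mu=j$.

If $|s-j|>1/4$, move $s$ toward $j$. The clock term decreases at rate at least $\lambda/5$. The hinges change at rate at most $8\lambda^2M$, and the gates at rate at most $\lambda^2/4$. The derivative is thus at most $-\lambda/10$.

If $|s-j|\le1/4$, then $c_i=\lambda(y_i-\lambda\kappa_{ji})$. Some $y_i$ differs from $\lambda\kappa_{ji}$, since otherwise $E_j=1/(16k)$ and $j$ would be movable. Move $y_i$ toward $\lambda\kappa_{ji}$. The quantity $[c_i]_+/k-\lambda y_i/(2k)$ decreases at rate $\lambda/(2k)$, while the gate changes at rate at most $\lambda/(4k)$. □

**Lemma 3** (Cost of opening the gates). *Draw all keys and indices independently and uniformly. Any algorithm that makes at most $S$ queries, with arbitrary reuse of seeds, outputs a point with $t_N>\lambda/4$ with probability at most $1/4$.*

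*Proof.* A query $(\theta,\omega)$ *addresses* gate $j$ if $|s-j|<1/2$. It *hits* that gate if, in addition, $|y/\lambda-\kappa_j|<1/2$ and $\xi_j=1$. We strengthen the oracle by also revealing the signs $\zeta_j$ of the addressed gate and whether the query hits.

*Step 1: An ideal run.* Let $o$ be the largest integer such that gates $1,\dots,o$ have all been hit, counting the current query. In the ideal run, we answer using the function obtained by replacing $t_j$ with the constant 0 for every $j>o$. This version of $f$ involves $\rho_j,\kappa_j,\xi_j$ only for $j\le o$.

The ideal and real answers agree whenever $t_j\le\lambda/4$ for all $j>o$. For such $j$, both $\sigma(t_j)$ and $t_j-\chi(t_j)$ vanish together with their derivatives. This accounts for every occurrence of these $t_j$ except in gate $o+1$. That gate is not hit by the query, so it also vanishes together with its gradient.

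Fix $j$ and all randomness other than $\rho_j$. The points chosen in the ideal run before $o$ reaches $j$, including the output if applicable, do not depend on $\rho_j$. Each has at most $4/\lambda$ coordinates of $x^j$ above $\lambda/4$. By a union bound, outside an event of probability $4N(S+1)/(\lambda D)\le1/20$, the two runs coincide and the output has $t_N>\lambda/4$ only if every gate has been hit.

*Step 2: One gate.* Fix $j$, the algorithm's coins, all indices, and all variables of the other gates. Modify the ideal run by declaring every query that addresses $j$ a miss. The two runs choose the same queries up to and including the first one that hits $j$.

In the modified run, the first $Q$ queries addressing $j$ are determined by $Q$ sign vectors, one for each new seed used at that gate. Given $\kappa_j$, these vectors are independent. If the signs were uniform, the queries would be independent of $\kappa_j$ and of the masks $\xi_j$. One of them would then meet the conditions for a hit with probability at most $Qp/M^k\le1/20$.

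Each true sign has KL divergence at most $\lambda^4M^2$ from a uniform sign. By Pinsker's inequality, restoring the true signs changes the probability by at most $\sqrt{Qk\lambda^4M^2/2}\le1/20$. Hence gate $j$ is hit within its first $Q$ queries with probability at most $1/10$.

*Step 3: All gates.* With at most $NQ/2$ queries, fewer than $N/2$ gates are addressed more than $Q$ times. If every gate is hit, then more than $N/2$ are hit within their first $Q$ queries. By Markov's inequality, this has probability at most $1/5$. Adding the $1/20$ from Step 1 proves the lemma. □

**The two exponents.** Divide by $C_0$ and set $\lambda=50kC_0\varepsilon$. By Lemma 2, every $\varepsilon$-stationary point has $t_N\ge1/2-\varepsilon/8>\lambda/4$. By Lemma 3, each algorithm with at most $S=\Theta(\lambda^{-5}M^{-2})$ queries succeeds with probability at most $1/4$ on some instance. This gives exponent $5-4/(k+2)$ for $p=\lambda^2$, and $5-8/(k+2)$ for $p=1$.

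**The exponent 4.** For any $k\ge1$, take $\lambda=4\varepsilon$, $\Theta=[-\lambda,\lambda]$, and an unknown $u\in\{\pm1\}$. Let $f(\theta)=-\lambda\theta/2$ and $c_i(\theta;\omega)=\lambda\theta-\zeta_i$, where the $\zeta_i$ are independent signs with mean $\lambda^2u$. Both assumptions hold, and $F(\theta)=\frac\lambda2|\theta-\lambda u|$ up to a constant.

An $\varepsilon$-stationary point has $\mathrm{prox}(\theta)=\lambda u$, so its sign is $u$. The two laws of a seed have KL divergence $O(\lambda^4)$. By Pinsker's inequality, identifying $u$ with probability $2/3$ requires $\Omega(\varepsilon^{-4})$ seeds.

**Realization as a penalty objective.** Take two undiscounted periods, $n=k$, $\beta_1=1$, and $\beta_2=1/k$. Mechanism $\theta$ ignores all reports and chooses $\theta$ as its first outcome. Agent $i$'s second-period type is the sign $\zeta_{ji}$ of the addressed gate, or $+1$ if no gate is addressed. Agent 1's type also records whether the query hits. In the one-dimensional instance, agent $i$'s type is simply $\zeta_i$. Given the outcome, types are independent across agents.

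The second-period rewards are $-c_i(\theta;\omega)$ for agent $i$ and $-f(\theta;\omega)$ for the principal. These rewards and their gradients are functions of the outcome and the types. Reports have no effect, so $\varphi_i=0$ and $G=F$.

**Realization as an acceptance objective.** Take $n=k-1$, include the $k$th sign in agent 1's type, and give the principal the reward $\delta-c_k(\theta;\omega)/k$. Give agent 1 a first-period type in $\{0,1\}$ that equals 0 with probability one. The first outcome records her report, and reporting 1 earns her an additional $f(\theta;\omega)+2$ in the second period. Then $\varphi_1=f+2$, the other gains vanish, and $H=F+2$.

In both environments the best responses are the same for all instances and parameters, so exact deviation oracles reveal nothing. One query to the strengthened oracle simulates any rollout. Finally, each deterministic policy has a smooth payoff and is either optimal or suboptimal by at least 1, and an agent's optimal policies all share one payoff function. Hence Assumption 1 of [18] holds with the discrete metric on policies. Their Assumption 2 follows from the moment bounds above. □

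### D.2 Proof of Theorem 4.1

We run each estimate with conditional failure probability at most $\varepsilon^{k+7}$ and argue on the event that none fails. Until a failure occurs, the bounds below limit the number of estimates to $\varepsilon^{-(k+6)}$ for small $\varepsilon$. The event therefore has probability at least $1-\varepsilon$.

**Lemma 4** (Estimators). *Under Assumption 1, the following can be estimated within $a$:*

1. *$c(\theta)$ and $\nabla c(\theta)$, with $\widetilde O(1+a^{-2})$ samples;*
2. *$c(x)-c(\theta)$, with $\widetilde O(1+\|x-\theta\|^2/a^2)$ samples.*

*Under Assumption 2, let $J$ be the matrix with rows $\nabla f,\nabla c_1,\dots,\nabla c_k$. The following can also be estimated within $a$:*

3. *$J(\theta)$, with $\widetilde O(1+a^{-2})$ samples, and $J(x)-J(\theta)$, with $\widetilde O(1+\|x-\theta\|^2/a^2)$ samples;*
4. *$c(x)-c(\theta)-\nabla c(\theta)(x-\theta)$, with $\widetilde O(1+\|x-\theta\|^4/a^2)$ samples.*

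*Proof.* Apply the mean estimator of Appendix B to suitable unbiased estimates. Let $\tilde x$ be uniform on the segment from $\theta$ to $x$. For item 2, use $\langle\hat g_i(\tilde x),x-\theta\rangle$. For the difference in item 3, use $\hat g_i(x;\omega)-\hat g_i(\theta;\omega)$. For item 4, use $\langle\hat g_i(\tilde x;\omega)-\hat g_i(\theta;\omega),x-\theta\rangle$. □

**The routine Step$(\theta,b)$.** Obtain an estimate $\hat J_c$ of $\nabla c(\theta)$ within $\tau/(2\eta)$. Define

$$\Psi(x)=f(x)+h\big(b+\hat J_c(x-\theta)\big),\qquad\mathbb B=\{x\in\Theta:\|x-\theta\|\le\eta\}.$$

With $z=b-c(\theta)$, we have

$$\Psi(\theta)=F_z(\theta),\qquad|\Psi(x)-F_z(x)|\le\|x-\theta\|^2+\tau\quad(x\in\mathbb B).\tag{3}$$

Find a point $\bar x$ that minimizes $\Psi+4\|\cdot-\theta\|^2$ over $\mathbb B$ to within $2\tau$. Return $(\bar x,1)$ if $\|\bar x-\theta\|\ge\eta/4$, and return $(\theta,0)$ otherwise.

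**Lemma 5** (One step). *Step can be implemented with $\widetilde O(\varepsilon^{-2})$ samples. If it returns length 1, then $F_z(\bar x)\le F_z(\theta)-9\tau$. If it returns length 0 and $|z|\le\tau$, then $\theta$ is $\varepsilon$-stationary.*

*Proof.* The function $\Psi+4\|\cdot-\theta\|^2$ is convex. At $x_t\in\mathbb B$, let $g_t$ be $\hat g_0$ plus a subgradient of the two known terms. Then $\mathbb E\|g_t\|^2=O(1)$. By (2), $\mathbb Eg_t$ satisfies the subgradient inequality for this function up to an additive $\nu$.

Run $K$ projected subgradient steps from $\theta$ with step size $\eta/\sqrt K$, using $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le\sqrt K\}$. For the minimizer $\hat x$, telescoping squared distances gives

$$\sum_t\langle\tilde g_t,x_t-\hat x\rangle\le\frac{\eta\sqrt K}2+\frac\eta{2\sqrt K}\sum_t\|\tilde g_t\|^2 .$$

The variables $\|\tilde g_t\|^2$ are at most $K$, with conditional means $O(1)$ and conditional variances $O(K)$. By Freedman's inequality, their sum is $\widetilde O(K)$.

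The differences $\langle\mathbb E\tilde g_t-\tilde g_t,x_t-\hat x\rangle$ are $O(\eta\sqrt K)$, with conditional variances $O(\eta^2)$, so their sum is $\widetilde O(\eta\sqrt K)$. Truncation changes each mean by $O(1/\sqrt K)$. The average iterate therefore has error $\nu+\widetilde O(\eta/\sqrt K)$. Since $\nu\le\tau$, some $K=\widetilde O(\varepsilon^{-2})$ makes this at most $2\tau$.

If the length is 1, then (3) gives

$$F_z(\bar x)\le F_z(\theta)+3\tau-3\|\bar x-\theta\|^2\le F_z(\theta)-9\tau .$$

Suppose the length is 0 and $|z|\le\tau$. Then $|\Psi(x)-F(x)|\le\|x-\theta\|^2+2\tau$ on $\mathbb B$. Let $x^*$ minimize the 6-strongly convex function $F+4\|\cdot-\theta\|^2$ over $\mathbb B$. We obtain

$$3\|\bar x-x^*\|^2\le6\tau+\|\bar x-\theta\|^2+\|x^*-\theta\|^2<1.2\,\eta^2 .$$

If $\|x^*-\theta\|=\eta$, the left side would exceed $27\eta^2/16$. So $\|x^*-\theta\|<\eta$, and convexity gives $x^*=\mathrm{prox}(\theta)$. □

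**Lemma 6** (Progress and stalling). *Suppose a level-$\ell$ call starts at $\theta$ with offset $z$ and returns $(x,m)$.*

1. *We have $m<\frac43 4^\ell$ and $\|x-\theta\|\le\eta m$. Every full child is kept. There are at most 4 full children and at most $|\Gamma_\ell|$ others.*
2. *$F_z(x)\le F_z(\theta)-(9-2\ell/L)\tau m$.*
3. *If $\ell\ge1$, the call is not full, and $|z|\le r_\ell$, then some non-full child has offset of norm at most $r_{\ell-1}-2a_\ell$.*

*Proof.* For item 1, induction gives $m<4^\ell+\frac434^{\ell-1}=\frac434^\ell$ and the distance bound. For $\ell>\ell_0$ we have $4^{\ell-1}=Xw_\ell^2/4\ge Lw_\ell$, so full children are kept. The same is clear for $\ell\le\ell_0$. Four full children end the call, and each shift has at most one non-full child.

For item 2, the case $\ell=0$ is Lemma 5. A child with shift $v$ has an offset $z'$ satisfying $|z'-z-v|\le a_\ell$. Hence $|z'-z|\le\tau A_\ell/L$ in both ranges of $\ell$. By induction, a kept child of length $m'\ge A_\ell$ decreases $F_z$ by at least

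$$\big(9-2(\ell-1)/L\big)\tau m'-2\tau A_\ell/L\ \ge\ (9-2\ell/L)\tau m' .$$

Summing over kept children proves item 2.

For item 3, a non-full call has a non-full child for every shift. If $\ell\le\ell_0$, then $|z|\le r_\ell\le r_{\ell-1}-3a_\ell$. If $\ell>\ell_0$, some shift satisfies $|z+v|\le r_\ell/2=r_{\ell-1}-3a_\ell$. In either case, the child's offset adds an error of at most $a_\ell$. □

**Correctness.** A root call has $|z|\le r_L\le\tau4^L$. If it is full, it decreases $F$ by at least $7\tau4^L-2|z|\ge5\tau4^L=\Omega(\varepsilon)$. There are therefore $O(1/\varepsilon)$ root calls.

In step 3 of Algorithm 2, choosing the smallest estimate loses at most $2a_\ell$. By Lemma 6(3), the selected level-$\ell$ call is always non-full with offset at most $r_\ell$. Since $r_0=\tau$, Lemma 5 shows that the output is $\varepsilon$-stationary. This step uses $\widetilde O(\varepsilon^{-4})$ samples.

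It remains to bound the work within a root call, including the work that is discarded.

**Lemma 7** (Size of the recursion). *Let $k\ge2$. A root call contains $\widetilde O(4^L+W^k)$ calls. If $\psi\ge0$ is nondecreasing and superadditive, then at each level $\ell$,*

$$\sum_{\text{level-}\ell\text{ calls}}\psi(m)\le\psi(2\cdot4^L)+O(L)\sum_{j>\max\{\ell,\ell_0\}}(W/w_j)^k\,\psi(Lw_j).\tag{4}$$

*Proof.* Let $C_\ell$ be the number of level-$\ell$ calls, and let $Z_\ell$ be their total length. A call's length is the sum of its kept children's lengths. At level $j>\ell_0$, a call discards at most $2^k$ children, each shorter than $Lw_j$. At lower levels, discarded children have length 0. Superadditivity gives

$$\sum_{\text{level-}\ell\text{ calls}}\psi(m)\le\psi(2\cdot4^L)+\sum_{j>\max\{\ell,\ell_0\}}2^kC_j\,\psi(Lw_j).\tag{5}$$

Since full children are kept, we also have

$$C_{\ell-1}\le|\Gamma_\ell|\,C_\ell+Z_\ell/4^{\ell-1}.\tag{6}$$

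For $\ell\ge\ell_0$, put $Y_\ell=\max_{j\ge\ell}C_j(w_j/W)^k$, so that $Y_L=1$. Apply (5) with $\psi(m)=m$. Since $\sum_{i\ge1}2^{k-ik+i}\le4$, we get

$$Z_\ell\le2XW^2+4LY_\ell(W/w_\ell)^kw_\ell .$$

For $\ell>\ell_0$, substitute this into (6) and multiply by $(w_\ell/2W)^k$. Using $4^{\ell-1}=Xw_\ell^2/4$, $k\ge2$, and $X\ge2L$, we obtain

$$Y_{\ell-1}\le Y_\ell+2(w_\ell/W)^{k-2}+\frac{4LY_\ell}{Xw_\ell}\le\Big(1+\frac2{w_\ell}\Big)Y_\ell+2 .$$

Because $\sum_{\ell>\ell_0}2/w_\ell\le2$, it follows that $Y_{\ell_0}\le e^2(1+2L)$. Together with (5), this proves (4).

For $\ell\le\ell_0$, we have $Z_\ell=Z_{\ell_0}=\widetilde O(4^L+W^k)$, and (6) gives $C_\ell\le C_{\ell_0}+\frac43Z_{\ell_0}$. Summing over levels bounds the number of calls. □

**Sample count.** Let $q(m)=m\min\{m,2X\}$. This function is superadditive because $q(m)/m$ is nondecreasing. A level-$\ell$ call has $m\le2\cdot4^\ell\le2Xw_\ell^2$, so

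$$m^2/w_\ell^2\le q(m).\tag{7}$$

By Lemmas 4–6, a call uses $\widetilde O(\varepsilon^{-2}(1+q(m)))$ samples, excluding its descendants. Apply Lemma 7 with $\psi=q$. Since $q(Lw_j)\le L^2w_j^k$, a root call costs

$$\widetilde O\big(\varepsilon^{-2}(X4^L+W^k)\big)=\widetilde O\big(\varepsilon^{-4}W^{-2}+\varepsilon^{-2}W^k\big).$$

This also covers the initial estimate of $c$ within $r_L$. Multiplying by $O(1/\varepsilon)$ root calls gives the stated bound. The stated choice of $W$ is admissible for small $\varepsilon$, because $W^2\le\varepsilon^{-1}/L^2$. □

### D.3 Proof of Theorem 4.2

The recursion stays the same, and only its estimators change.

**Shared gradient estimates.** Let $e_0=\tau/(36L(L+1)\eta)$. For a call $\mathcal C$ starting at $\theta_{\mathcal C}$ and a power of two $P\ge1$, we compute an estimate $\hat J(\mathcal C,P)$ when it is first requested, and store it.

- At the root, estimate $J(\theta_{\mathcal C})$ directly within $e_0/P$.
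- Otherwise, request $\hat J(\mathcal C',P)$ from the parent $\mathcal C'$, and add an estimate of $J(\theta_{\mathcal C})-J(\theta_{\mathcal C'})$ within $e_0/P$. This difference needs no samples if the two points coincide.

The error of $\hat J(\mathcal C,P)$ is at most $(L+1)e_0/P=\tau/(36L\eta P)$.

**Steps.** A level-0 call requests $\hat J(\mathcal C,1)$. It forms $\Psi$ as before, but replaces $f$ by its estimated linearization at $\theta$. Since $f$ now has a 1-Lipschitz gradient, (3) still holds. The model is known up to a constant and can be minimized without further samples. The two conclusions of Lemma 5 used only (3) and the accuracy of $\bar x$, so they remain valid.

**Differences.** Suppose a level-$\ell$ call with current length $m\ge1$ must estimate $c(x)-c(\theta)$. It requests the least power of two $P\ge\max\{1,m/w_\ell\}$. This gives $\nabla c(\theta)(x-\theta)$ with error at most $\tau m/(36LP)\le a_\ell/2$. It estimates the remainder within $a_\ell/2$ by Lemma 4(4), at cost $\widetilde O(1+m^4/w_\ell^2)$.

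Every estimate meets the tolerance required by Algorithm 1. Lemmas 6 and 7 and the correctness argument therefore apply unchanged.

**Sample count.** We claim that every request reaching a level-$\ell$ call of final length $m$ satisfies

$$P^2=\widetilde O\big(w_\ell^2+q(m)\big).\tag{8}$$

The request originates in the call itself or in a descendant, of final length $m'$. By (7), $P^2\le4(1+q(m'))$. If every child on the path from that descendant up to the call is kept, then $m'\le m$. Otherwise, the lowest discarded child on the path has length at least $m'$ and less than $Lw_\ell$. Both cases give (8).

Charge each gradient difference to the parent call. A parent of length $m$ starts its children within distance $\eta m$, so a request costs $\widetilde O(m^2P^2)$. In particular, it costs nothing when $m=0$. Sum over the $O(1)$ children and over powers of two, and include the remainder estimates. By (7) and (8), the call is charged $\widetilde O(\psi_\ell(m))$, where

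$$\psi_\ell(m)=m^2\big(w_\ell^2+q(m)\big).$$

This function is nondecreasing and superadditive. For $j>\ell$, we have $\psi_\ell(Lw_j)\le2L^4w_j^4\le2L^4w_j^k$. Since $W^2\le4^L$, we also have

$$\psi_\ell(2\cdot4^L)=O\big(16^L(W^2+X4^L)\big)=O(\varepsilon^{-4}W^{-2}).$$

By Lemma 7, the charges within a root call total $\widetilde O(\varepsilon^{-4}W^{-2}+W^k)$. By (8) and Lemma 4, the root's direct estimates of $J$ and $c$ cost another $\widetilde O(\varepsilon^{-4}W^{-2})$.

Multiplying by $O(1/\varepsilon)$ root calls and adding the final verification gives the stated bound. For $k\ge6$, the stated choice of $W$ satisfies $W^2\le\varepsilon^{-1}/L^2$, so it is admissible for small $\varepsilon$. □
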